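# Learning Whether Things Settle: The Exponential Cost of Predicting a Manipulation in Difference-Based Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to predict what a manipulation will do to the equilibrium of a linear Gaussian difference-based causal model. Suppose that the observed system is well excited by noise and contracts at rate $\gamma$ in a quadratic norm whose condition number is at most a fixed $K>1$. Suppose that $r$ of its $d$ integral variables are to be held fixed, and put $\mu=(K+1/K)/2$. Deciding whether the manipulated system decays at rate $\gamma$ or grows at rate $\gamma$ takes $\mu^{(2+o(1))r/\gamma}$ observations in the worst case. Given that it decays at that rate, deciding the sign of an equilibrium effect of size at least one takes $\mu^{(4+o(1))r/\gamma}$. Both statements hold as $\gamma\to0$, with $d$ large compared with $r/\gamma$ but subexponential in it, and with the derivative orders known. The lower bounds hold even if $r=1$, the graph is given, every variable is self-regulating, and no edge is weaker than an inverse polynomial in $d$ and $1/\gamma$. They also bound the energy of any adaptive experiment.

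## 1 INTRODUCTION AND MOTIVATION

Causal models of systems in equilibrium can mislead when they are used to predict manipulations. Building on Iwasaki and Simon [1994], Dash [2005] showed that manipulating an equilibrium model need not agree with manipulating the underlying dynamics and then waiting. Mooij et al. [2013] obtained agreement for suitably labeled equations, assuming that the system stays stable under manipulation.

Voortman et al. [2010] proposed to learn the dynamics instead. Their Difference-Based Causality Learner (DBCL) recovers a difference-based causal model (DBCM) from time series. They argued that its output reveals which variables are self-regulating and which have feedback loops, and offered these features as a guide to manipulating a system in equilibrium. Later work has supported the special role of self-regulation [Blom and Mooij, 2020], and has studied which graphs admit some stable choice of weights [Belabbas, 2013, Poças et al., 2026].

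These results concern graphs. Someone who is about to manipulate a particular system needs two further answers: will it settle, and in which direction will a given variable move? For the manipulations considered here, the observed distribution determines both. It is therefore natural to hope that DBCL could be extended to supply them at modest cost.

This paper shows that no such extension exists in the worst case, even for systems that are stable, well conditioned and easy to estimate. The number of observations required is exponential in the relaxation time multiplied by the number of manipulated variables. We give an algorithm that attains the same exponent, including its leading constant. For the first question we also find the order of the exponent in smaller systems.

## 2 MANIPULATING DIFFERENCE-BASED CAUSAL MODELS

In a DBCM, the only causation across time is through integral equations $V^{t+1}=V^t+\Delta V^t$. Variables updated in this way are *integral* variables. The highest difference in a chain of such equations is a *prime* variable. Prime variables, and the remaining *static* variables, are determined within a time slice. A variable is *self-regulating* if it is a parent of its prime variable.

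As an example, consider
$$\Delta X=-2.2X-1.2Z+\text{noise},\qquad \Delta Z=1.2X+0.2Z+\text{noise}.$$
Both variables are self-regulating, and every disturbance dies out in two steps. If $X$ is held fixed, however, $Z$ grows by a factor of $1.2$ per step. Here the danger is easy to detect, because it shows in one large coefficient. We will see how well it can be hidden.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_{\min}$ for the least singular value, and $\operatorname{spr}$ for the spectral radius. Throughout, $K>1$, $0<\gamma\le 1/2$, $0<\lambda\le1$, and
$$\rho=1-\gamma,\qquad \mu=\tfrac12(K+K^{-1}).$$

**Definition 1** (well-conditioned DBCM). *Let $S^t\in\mathbb R^d$ list the integral variables of a linear Gaussian DBCM started at rest. Eliminating the other variables gives*
$$S^{t+1}=AS^t+\xi^t,\qquad S^0=0,$$
*with independent $\xi^t\sim N(0,Q)$. The model belongs to $\mathcal C(d,K,\gamma,\lambda)$ if:*

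1. *$\|HAH^{-1}\|\le\rho$ for some real $H$ with $\|H\|\,\|H^{-1}\|\le K$, and*
2. *$Q\preceq I$ and $\operatorname{Cov}(S^d)\succeq\lambda I$.*

Condition 1 is a form of the strong stability of Cohen et al. [2018]. It gives $\|A^t\|\le K\rho^t$, so disturbances grow by at most a factor $K$ and relax on the time scale $1/\gamma$. Condition 2 says that noise reaches every direction. We assume that the derivative orders are known, so that $S^t$ can be computed from the data.

**Definition 2** (manipulation). *Manipulating a set $J$ of $r\ge1$ integral variables replaces their integral equations by constants. The transition matrix becomes $\Pi A$, where $\Pi$ sets the coordinates in $J$ to zero. The manipulated system* settles *if $\operatorname{spr}(\Pi A)\le1-\gamma$ and* explodes *if $\operatorname{spr}(\Pi A)\ge1+\gamma$.*

To hold a variable of order $k$ fixed, one puts all $k$ of its integral variables in $J$. When its prime variable has no contemporaneous children, this is the same as fixing the variable and all of its differences.

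**Definition 3** (prediction problems). *In the* settling problem, *the manipulated system is promised either to settle or to explode, and we must say which. In the* sign problem *it is promised to settle, and integral variables $X\in J$ and $W\notin J$ are given. The* effect *is the equilibrium mean of $W$ when $X$ is held at $1$ and the rest of $J$ at $0$. It is promised to have absolute value at least $1$, and we must give its sign.*

Let $N_{\rm settle}$ and $N_{\rm sign}$ be the least $N$ for which some test solves the respective problem from the unmanipulated trajectory $S^0,\dots,S^N$. The test must err with probability at most $1/4$ on every model in $\mathcal C(d,K,\gamma,\lambda)$ that keeps the promise.

### 2.1 COMPARISON WITH EARLIER BOUNDS

Exponential lower bounds are known for other tasks involving linear systems. Tsiamis and Pappas [2021] proved one for estimation when noise reaches some directions only weakly. Chen and Hazan [2021] and Tsiamis et al. [2022] proved them for learning to control. The closest work we know is that of Zeng et al. [2023], who showed that learning a stabilizing controller can be exponentially hard in the dimension even when estimation is easy. We share their strategy of finding two nearby systems that call for different decisions.

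Our question asks less of the learner. The observed system is already strongly stable, the manipulation is specified in advance, and the answer is a single bit. The exponent is also of a different kind: it stops growing with the dimension, and we determine its leading constant.

The sensitivity of eigenvalues of non-normal matrices is classical [Trefethen and Embree, 2005]. So is the use of determinants and harmonic functions to bound resolvents [Sz.-Nagy and Foias, 1970, Bandtlow, 2004], which is related to the sensitivity integral of Bode [1945]. Our upper bound uses that method, together with a matrix identity of Hua [1955]. We claim no novelty for these tools.

## 3 PREDICTING A MANIPULATION

The task is governed by how close a system that settles can be to one that does not. The following theorem limits this distance. Put $G=(I-A)^{-1}$ and
$$\Psi=\min_{1\le p\le1/\gamma}\Big\{p\,r\log\mu+d\log\frac1{p\gamma}\Big\}\;\le\;\frac r\gamma\log\mu .$$

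**Theorem 1** (margin of a manipulated system). *Suppose that $A$ satisfies Condition 1 of Definition 1 and that the manipulated system settles. Then:*

1. *$\sigma_{\min}(zI-\Pi A)\ge\gamma^2e^{-\Psi}/K$ for every complex $z$ with $|z|\ge1+\gamma$, and*
2. *$\det G_{JJ}\ge\mu^{-2r/\gamma}(\gamma/3\mu)^{2r}$.*

### 3.1 THE ALGORITHM

Define the accuracies
$$\eta_{\rm settle}=\frac{\gamma^2e^{-\Psi}}{3K},\qquad 
\eta_{\rm sign}=\frac{\mu^{-2r/\gamma}(\gamma/3\mu)^{2r}}{r\,(2K/\gamma)^{r+1}} .$$

**Algorithm 1** (predicting a manipulation).
**Input:** *the trajectory $S^0,\dots,S^N$, the set $J$, the parameters $K$ and $\gamma$, and for the sign problem $X$ and $W$.*
**Output:** *the answer to the chosen problem.*

1. *Compute the least squares estimate $\hat A$ of $A$.*
2. *For the settling problem, answer "explodes" if and only if $\sigma_{\min}(zI-\Pi\hat A)\le\eta_{\rm settle}$ for some $|z|\ge1+\gamma$.*
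3. *For the sign problem, put $\hat G=(I-\hat A)^{-1}$. Replace row $X$ of $\hat G_{JJ}$ by $\hat G_{WJ}$, and return the sign of the determinant.*

**Theorem 2** (sufficient data). *For every model in $\mathcal C(d,K,\gamma,\lambda)$ and every $0<\eta\le1$, we have $\|\hat A-A\|\le\eta$ with probability at least $3/4$ once*
$$N\ge320\,d^2(K^2/\gamma)^3/(\lambda\eta)^2 .$$
*Algorithm 1 answers correctly whenever the promise holds and $\|\hat A-A\|$ is at most the accuracy for its problem.*

Sharper estimation bounds are available [Simchowitz et al., 2018], but they would not change our exponents.

### 3.2 INDISTINGUISHABLE MODELS

We now construct systems whose margin is nearly as small as Theorem 1 allows. There are $r$ chains of $n$ variables $Z_{i,1},\dots,Z_{i,n}$, connected in series. Left alone, each chain greatly amplifies slow inputs. A controller $X_i$ prevents this in chain $i$. Two sensors $U$ and $U'$ read the last chain, and their gains differ by a relative amount $\varepsilon$. The manipulation holds the controllers fixed.

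Fix $0<\delta\le1/2$ and define
$$s=\sqrt{\mu^2-1},\quad \tau=1+\delta,\quad \kappa=\sqrt{1+s^2/\tau^4},\quad a=\sqrt{1-\kappa^{-2}},$$
$$\beta=\frac{\mu}{\tau\kappa},\quad \theta=\frac{\delta}{2\mu},\quad \alpha=\kappa^{1/n}-1,\quad b=\sqrt{2\alpha}.$$
Note that $\kappa\to\mu$ as $\delta\to0$. We use the following linear forms in the state, for $1\le i\le r$ and $1\le j\le n$:
$$q_0=\frac{a(U-U')}{\sqrt2},\qquad q_i=b\sum_{j=1}^n(1+\alpha)^{-j}Z_{i,j},$$
$$y_{i,0}=\beta X_i+\delta q_{i-1},\qquad y_{i,j}=(1+\alpha)y_{i,j-1}+bZ_{i,j}.$$
A linear map $L:S\mapsto S^+$ is defined by
$$Z_{i,j}^+=Z_{i,j}+b\,y_{i,j-1},\qquad U^+=\theta(1+\varepsilon)y_{r,n},\qquad U'^+=\theta y_{r,n},$$
$$X_1^+=-q_1^+/\beta,\qquad X_i^+=-(\delta q_{i-1}^++q_i^+)/\beta\quad(i\ge2),$$
where a superscript $+$ on a form means that it is evaluated at $S^+$.

The *closed model* is the DBCM $\Delta S=(A_\varepsilon-I)S+\xi$, with $A_\varepsilon=\rho L$ and $Q=I$. The *open model* differs in two places: $y_{1,0}=\beta X_1$, and there is one more variable $W$, with $W^+=q_0$. In both models $J=\{X_1,\dots,X_r\}$. Any further variables needed to reach dimension $d$ have $V^+=0$. Finally, put
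$$\Lambda(P)=\delta\Big(\frac{(1+\alpha P)^n}{\kappa}-1\Big).$$

We will also allow the learner to experiment. An *experiment* runs for a fixed number of steps. Before each step it may overwrite any coordinates of the state, using everything seen so far and its own randomness. Its *energy* is $\mathbb E\sum_t\|S^t\|^2$, with the states taken after overwriting.

**Theorem 3** (necessary data). *For every $K>1$ and $0<\delta\le1/2$ there is a constant $c\in(0,1]$ with the following property. Let $r,n\ge1$ and $d\ge r(n+1)+3$. Let $\Lambda=\Lambda(1/\gamma)$ for the settling problem, and $\Lambda=\Lambda((2-\gamma)/\gamma)$ for the sign problem. If $\Lambda\ge1/c$, then two models in $\mathcal C(d,K,\gamma,1)$ keep the promise, have opposite answers, and satisfy the following.*

1. *Both are of first order, with no static variables and with independent unit noise. They have the same graph and the same edge signs.*
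2. *Every variable has a negative direct effect on its own difference. Every nonzero coefficient has absolute value at least $c\min(\gamma,1/n)$.*
3. *A test that errs with probability at most $1/4$ on both needs $N\ge c^2\gamma\Lambda^{2r}/K^2$ observations. An experiment with that guarantee has energy at least $c^2\Lambda^{2r}$ under each model.*

The third statement applies to a learner who is told both models and need only choose between them. By contrast, Theorem 2 and the second statement show that thresholding $\hat A-I$ recovers their common graph from polynomially many observations in $d$ and $1/\gamma$.

## 4 RESULTS

The upper and lower bounds meet.

**Theorem 4** (cost of prediction). *Fix $K>1$ and $0<\lambda\le1$.*

1. *Let $\gamma\to0$, with $r\ge1$ and $d$ depending on $\gamma$ so that $\gamma d/r\to\infty$ and $\log d=o(r/\gamma)$. Then*
$$\log N_{\rm settle}=(2+o(1))\,\frac r\gamma\log\frac{K+K^{-1}}2,\qquad 
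\log N_{\rm sign}=(4+o(1))\,\frac r\gamma\log\frac{K+K^{-1}}2 .$$
2. *For all sufficiently small $\gamma$, all $r\ge1$ and all $5r\le d\le e^{r/\gamma}$,*
$$\log N_{\rm settle}=\Theta\Big(d\log\Big(1+\frac r{\gamma d}\Big)\Big).$$
*The constants and the threshold on $\gamma$ depend only on $K$ and $\lambda$.*

Thus the exponent grows with the size of the system until $d$ is of order $r/\gamma$, and then levels off. The transition at $K=1$ is abrupt. If $K=1$, then $\|\Pi A\|\le\rho$ and every manipulation settles. For each fixed $K>1$, the cost is exponential in $1/\gamma$.

The obstruction appears at moderate sizes. Take the closed model with $K=10$, $\gamma=1/50$, $r=1$, $n=100$ and $\delta=1/4$. It has 103 variables. The manipulated system settles at $\varepsilon=0$. By equation (6) in the appendix, it explodes at $\varepsilon\approx7.6\times10^{-19}$. By equations (7) and (8), telling these two systems apart takes more than $10^{33}$ observations.

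## 5 DISCUSSION

Voortman et al. [2010] took the identification of self-regulation and feedback as a step toward predicting manipulations in equilibrium. Our results measure the distance that remains. The graph can be fully oriented and cheap to learn, and every variable can regulate itself negatively, while the outcome of fixing one variable remains exponentially expensive to predict. Experiments do not remove the cost, since an experiment that decides the matter must run for a very long time or drive the system very far from rest.

The hard systems are extremely sensitive to disturbances after manipulation, even when they eventually settle. This is unavoidable. If $\Pi A$ were promised to satisfy Condition 1 whenever it settles, its margin would be at least $2\gamma/K$, and Step 2 with accuracy $\gamma/(2K)$ would need only polynomially many observations. Theorems 1 and 3 show how little of that promise follows from the good behavior of the observed system. An assumption of stability under manipulation therefore carries real content, and deserves to be stated separately.

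Our results concern the worst case, linear Gaussian models, and manipulations of integral variables. We do not assert that the hard models are faithful; the lower bounds give the learner the true graph, which is what faithfulness is used to recover. Matching bounds for manipulations of static variables, and for nonlinear DBCMs, remain open.

## APPENDIX: PROOFS

**Theorem 1** (margin of a manipulated system).

*Proof.* Put $L=HAH^{-1}/\rho$, $\tilde\Pi=H\Pi H^{-1}$ and $M=\tilde\Pi L$. Then $\|L\|\le1$ and $\operatorname{spr}(M)\le1$.

*Singular values of $M$.* Wielandt's inequality [Horn and Johnson, 2013, Section 7.4] states that, for orthogonal $x$ and $y$,
$$|\langle Hx,Hy\rangle|\le\frac{K^2-1}{K^2+1}\|Hx\|\,\|Hy\|.$$
Expanding $\|H(x+y)\|^2$ and minimizing over $\|Hy\|$ gives $\|H(x+y)\|\ge\|Hx\|/\mu$. Taking $x$ in the range of $\Pi$ and $y$ in its kernel yields $\|\tilde\Pi\|\le\mu$. Also, $\tilde\Pi$ is the identity on a subspace of codimension $r$. Hence at most $r$ singular values of $\tilde\Pi$ exceed $1$, and none exceeds $\mu$. The same is true of $M$, because $\|L\|\le1$.

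In a singular value decomposition of $M$, write each singular value $\sigma$ as $\max(1,\sigma)\min(1,\sigma)$. This gives
$$M=\Sigma C,\qquad \|C\|\le1,\qquad I\preceq\Sigma\preceq\mu I,\qquad \operatorname{rank}(\Sigma-I)\le r .$$

*A nonnegative harmonic function.* For $|\zeta|<1$, both $\Sigma-\zeta C$ and $I-\zeta M$ are invertible. So
$$h(\zeta)=\log|\det(\Sigma-\zeta C)|-\log|\det(I-\zeta M)|$$
is harmonic in the unit disc, and $h(0)=\log\det\Sigma\le r\log\mu$.

Put $B=\zeta C$, $D_1=(I-BB^*)^{-1}$ and $D_2=(I-B^*B)^{-1}$. Define
$$T_1=D_1^{1/2}(\Sigma-B),\qquad T_2=D_2^{1/2}(I-B^*\Sigma).$$
Using $D_1B=BD_2$ to cancel the cross terms, we obtain Hua's identity
$$T_1^*T_1-T_2^*T_2=\Sigma(D_1-BD_2B^*)\Sigma-(D_2-B^*D_1B)=\Sigma^2-I\succeq0 .$$
Thus $T_2T_1^{-1}$ is a contraction. Since $\det D_1=\det D_2$ and $(I-B^*\Sigma)^*=I-\zeta M$, its determinant has modulus $e^{-h(\zeta)}$. It follows that $h\ge0$ and that $\sigma_{\min}(T_2T_1^{-1})\ge e^{-h(\zeta)}$.

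We have $\sigma_{\min}(T_1)\ge1-|\zeta|$ and $\|D_2^{1/2}\|\le(1-|\zeta|^2)^{-1/2}\le(1-|\zeta|)^{-1}$. Therefore
$$\sigma_{\min}(I-\zeta M)\ge(1-|\zeta|)^2e^{-h(\zeta)}.\tag{1}$$

*Growth of $h$.* Let $P(t)=(1+t)/(1-t)$. Harnack's inequality for nonnegative harmonic functions gives
$$h(\zeta)\le P(|\zeta|)\,r\log\mu.\tag{2}$$
There is a second bound. Along a ray from the origin, each of the two determinants is a constant times $d$ factors $1-tw$ with $|w|\le1$. The derivative of $\log|1-tw|$ in $t$ lies between $-1/(1-t)$ and $1/(1+t)$. So the radial derivative of $h$ is at most $d\cdot(\log P)'(t)$.

Let $1\le p\le1/\gamma$. Use (2) until $P$ reaches $p$, and the derivative bound afterwards. This shows that $h(\zeta)\le\Psi$ whenever $P(|\zeta|)\le1/\gamma$.

*Statement 1.* Let $|z|\ge1+\gamma$ and $\zeta=\rho/z$. Then $P(|\zeta|)\le1/\gamma$ and $1-|\zeta|\ge\gamma$. Since $zI-\Pi A=zH^{-1}(I-\zeta M)H$, the statement follows from (1).

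*Statement 2.* Jacobi's identity for complementary minors gives
$$\det G_{JJ}=\frac{\det(I-\Pi A)}{\det(I-A)}=\frac{\det(I-\rho M)}{\det(I-\rho L)} .$$
This is positive, because $\Pi A$ and $A$ are real with spectral radius below $1$. The difference
$$(I-\rho L)-(\Sigma-\rho C)=(I-\Sigma)(I+\rho C)+\rho(M-L)$$
has rank at most $2r$. From its left side, its norm is at most $\mu+1$. Since $\|(\Sigma-\rho C)^{-1}\|\le1/\gamma$,
$$|\det(I-\rho L)|\le(3\mu/\gamma)^{2r}\,|\det(\Sigma-\rho C)| .$$
Hence $\det G_{JJ}\ge e^{-h(\rho)}(\gamma/3\mu)^{2r}$. Now apply (2), with $P(\rho)\le2/\gamma$. $\square$

**Theorem 2** (sufficient data).

*Proof.* Put $v=K^2/\gamma$. Since $\|A^t\|\le K\rho^t$,
$$\operatorname{Cov}(S^t)\preceq vI,\qquad \|\mathbb E\,S^t(S^u)^\top\|\le Kv\rho^{|t-u|}.\tag{3}$$
Let $R=\sum_{t<N}S^t(S^t)^\top$ and $E=\sum_{t<N}\xi^t(S^t)^\top$, so that $\hat A-A=ER^{-1}$ when $R$ is invertible. The covariances increase with $t$, and the assumed bound implies $N\ge2d$. Thus $\mathbb ER\succeq(N\lambda/2)I$.

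The formula for Gaussian fourth moments and (3) give
$$\mathbb E\|R-\mathbb ER\|_F^2\le2d^2K^2v^2\sum_{t,u<N}\rho^{2|t-u|}\le4d^2v^3N .$$
The terms of $E$ are martingale differences, so $\mathbb E\|E\|_F^2\le d^2vN$. By Markov's inequality, both $R\succeq(N\lambda/4)I$ and $\|E\|\le N\lambda\eta/4$ hold, except with probability at most
$$\frac{64d^2v^3}{N\lambda^2}+\frac{16d^2v}{N\lambda^2\eta^2}\le\frac14 .$$
On that event $\|\hat A-A\|\le\eta$.

*Settling.* Suppose that $\|\hat A-A\|\le\eta_{\rm settle}$. If the system explodes, an eigenvalue of $\Pi A$ satisfies the test in Step 2. If it settles, Theorem 1 gives $\sigma_{\min}(zI-\Pi\hat A)\ge2\eta_{\rm settle}$ for all $|z|\ge1+\gamma$. In both cases the answer is correct.

*Sign.* Let $m$ be the equilibrium mean after manipulation. The vector $(I-A)m$ is supported on $J$, so $m_W=G_{WJ}G_{JJ}^{-1}m_J$. By Cramer's rule, the effect is $\phi/\det G_{JJ}$, where $\phi$ is the determinant in Step 3 computed from $G$. Thus $\phi$ has the sign of the effect. By the promise and Theorem 1,
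$$|\phi|\ge\mu^{-2r/\gamma}(\gamma/3\mu)^{2r}.$$

Put $g=K/\gamma$, so that $\|G\|\le g$. If $\|\hat A-A\|\le\eta_{\rm sign}$, then $\|\hat G\|\le2g$ and $\|\hat G-G\|\le2g^2\eta_{\rm sign}$. Replace the rows of the determinant one at a time, and apply Hadamard's inequality. The total change is at most
$$r(2g)^{r-1}\cdot2g^2\eta_{\rm sign}\le|\phi|/2 .$$
So the estimated determinant has the correct sign. $\square$

**Theorem 3** (necessary data).

*Proof.* Constants in this proof depend only on $K$ and $\delta$. We assume $|\varepsilon|\le1/2$, and verify this when $\varepsilon$ is chosen. Write $S=(X,Y)$, where $X=(X_1,\dots,X_r)$ and $Y$ lists the other variables.

*The models belong to the class.* Condition 2 holds with $\lambda=1$, because $Q=I$. For Condition 1 we use the quadratic form
$$\mathcal V=\|Y\|^2+\tau^2\sum_{i=1}^ry_{i,n}^2 .$$
Unrolling the recursion gives $y_{i,n}=\kappa(y_{i,0}+q_i)$. Since $b^2=2\alpha$, direct expansion gives
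$$y_{i,j}^2+Z_{i,j}^2-y_{i,j-1}^2-(Z_{i,j}^+)^2=(\alpha y_{i,j-1}+bZ_{i,j})^2\ge0 .$$
Summing over $j$, we obtain
$$\sum_j(Z_{i,j}^+)^2\le\sum_jZ_{i,j}^2+y_{i,n}^2 .\tag{4}$$

The equations for the controllers give $y_{i,n}^+=0$ for $i\ge2$. In the closed model,
$$y_{1,n}^+=\kappa\delta q_0^+=\kappa a\,\delta\theta\varepsilon\,y_{r,n}/\sqrt2 .$$
In the open model $y_{1,n}^+=0$. Since $\kappa a=s/\tau^2$, in either case
$$(U^+)^2+(U'^+)^2+\tau^2(y_{1,n}^+)^2\le\theta^2\big(\tfrac{13}4+s^2\big)y_{r,n}^2\le\delta^2y_{r,n}^2 .$$
In the open model we also have $(W^+)^2\le U^2+U'^2$. Adding these bounds to (4), and using $1+\delta^2\le\tau^2$, shows that $\mathcal V(LS)\le\mathcal V(S)$.

It remains to bound the condition number. We can write $\mathcal V=\|Y\|^2+\|\mu X+FY\|^2$, where
$$(FY)_i=\tau\kappa(\delta q_{i-1}+q_i),$$
with the term in $q_0$ omitted in the open model. The forms $q_0,\dots,q_r$ involve disjoint sets of variables. Each has norm at most $a$, because
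$$b^2\sum_{j=1}^n(1+\alpha)^{-2j}=\frac2{2+\alpha}(1-\kappa^{-2})\le a^2 .$$
Hence $\|F\|\le\tau^2\kappa a=s$.

A singular value decomposition of $F$ splits the matrix of $\mathcal V$ into an identity block and blocks
$$\begin{pmatrix}\mu^2&\mu f\\ \mu f&1+f^2\end{pmatrix},\qquad 0\le f\le s .$$
Each has determinant $\mu^2$ and trace at most $2\mu^2=\mu(K+K^{-1})$. Its eigenvalues therefore lie in $[\mu/K,\mu K]$, an interval that also contains $1$. The square root $H$ of the matrix of $\mathcal V$ thus has condition number at most $K$, and $\|HA_\varepsilon H^{-1}\|\le\rho$.

*The graph.* In each of the forms $q_i$, $y_{i,j}$ and $Z_{i,j}^+$, the variable $U'$ has a nonpositive coefficient and all other variables have nonnegative coefficients. Every row of $L$ combines such forms with weights of one sign. So no terms cancel, and the support and signs of $L$ do not depend on $\varepsilon$.

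For $i\ge1$, the coefficients of $q_i$ lie in $[b/\kappa,b]$. As a function of $y_{i,0}$ and the $Z_{i,j}$, the form $q_i^+$ has coefficient at least $b/\kappa$ on each $Z_{i,j}$. Its coefficient on $y_{i,0}$ is $2n\alpha/(1+\alpha)\ge2(1-1/\kappa)$. Inspecting the rows of $L$ now shows that every nonzero entry has absolute value at least a constant times $\min(1,b^2)$. Moreover, $b^2\ge2(\log\kappa)/n$.

The diagonal of $L$ equals $1$ at each $Z_{i,j}$. It is nonpositive elsewhere, except at $U$ in the closed model with $r=1$. There it equals $\theta(1+\varepsilon)\kappa a\delta/\sqrt2<1/2$. So every diagonal entry of $A_\varepsilon-I$ is at most $-\gamma$. This proves Statements 1 and 2.

*The response after manipulation.* Let $P$ be $1/\gamma$ for the settling problem and $(2-\gamma)/\gamma$ for the sign problem. Put $z=(P+1)/(P-1)$, which equals $(1+\gamma)/\rho$ and $1/\rho$, respectively. In both cases $1<z\le3$. Put $\Gamma=(1+\alpha P)^n/\kappa$, so that $\Lambda=\delta(\Gamma-1)$.

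Set $X_2=\dots=X_r=0$, and consider the equations $V^+=zV$ for the chain and sensor variables. They say that $Z_{i,j}=b\,y_{i,j-1}/(z-1)$, $U=\theta(1+\varepsilon)y_{r,n}/z$ and $U'=\theta y_{r,n}/z$. Therefore
$$y_{i,j}=(1+\alpha P)y_{i,j-1},\qquad q_i=(\Gamma-1)y_{i,0},\qquad y_{i+1,0}=\Lambda y_{i,0}.$$
Every value is thus determined by $y_{1,0}$, and
$$q_0=\varepsilon\,\Omega\,y_{1,0},\qquad \Omega=\frac{\kappa a\theta\,\Gamma\Lambda^{r-1}}{\sqrt2\,z}\ge\frac{\kappa a\theta}{3\sqrt2}\,\Lambda^r .\tag{5}$$

*The settling problem.* Use the closed model. At $\varepsilon=0$ we have $(U-U')^+=0$. With the controllers fixed at zero, $L$ is then triangular in the coordinates $U-U',Z_{1,1},\dots,Z_{r,n},U'$, with diagonal entries $0$ and $1$. So $\operatorname{spr}(\Pi A_0)=\rho$, and the system settles.

For the second model take
$$\varepsilon=1/(\delta\Omega).\tag{6}$$
With $X_1=0$ we have $y_{1,0}=\delta q_0$, which is consistent with (5) for any value of $y_{1,0}$. A nonzero value gives an eigenvector of $\Pi L$ with eigenvalue $z$. Hence $\Pi A_\varepsilon$ has the eigenvalue $\rho z=1+\gamma$, and the system explodes.

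*The sign problem.* Use the open model, with $X=X_1$. With the controllers fixed, $L$ is triangular with diagonal entries $0$ and $1$ for every $\varepsilon$, so the system settles. The equilibrium equations for the free variables are $V^+=V/\rho=zV$. Holding $X_1=1$ gives $y_{1,0}=\beta$, so the effect on $W$ is $\rho q_0=\rho\beta\varepsilon\Omega$. The two choices $\varepsilon=\pm1/(\rho\beta\Omega)$ give the effects $\pm1$.

In both problems, (5) shows that $|\varepsilon|$ is at most a constant times $\Lambda^{-r}$. It is at most $1/2$ if $c$ is small enough, because $\Lambda\ge1/c$.

*Indistinguishability.* Changing $\varepsilon$ changes only the row of $U$. The form $y_{r,n}$ has norm at most $\sqrt{\mu^2+s^2}\le\sqrt2\mu$, so
$$\|A_\varepsilon-A_{\varepsilon'}\|\le\delta|\varepsilon-\varepsilon'|/\sqrt2 .\tag{7}$$
Thus the difference $D$ of the two transition matrices has rank one, and $\|D\|\le\Lambda^{-r}/c$ for small enough $c$.

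By the chain rule, the Kullback–Leibler divergence between the two records of any experiment is $\frac12\mathbb E\sum_t\|DS^t\|^2$. The expectation is under whichever model is taken first. Error probabilities of at most $1/4$ require total variation distance at least $1/2$. By Pinsker's inequality, they require divergence at least $1/2$. So the energy is at least $\|D\|^{-2}\ge c^2\Lambda^{2r}$ under each model.

For passive observation, (3) gives $\mathbb E\|DS^t\|^2\le\|D\|^2K^2/\gamma$, since $D$ has rank one. Therefore
$$N\ge\frac{\gamma}{K^2\|D\|^2},\tag{8}$$
which completes Statement 3. $\square$

**Theorem 4** (cost of prediction).

*Proof.* Theorem 2 gives
$$\log N_{\rm settle}\le2\Psi+O(\log(d/\gamma)),$$
$$\log N_{\rm sign}\le\frac{4r}\gamma\log\mu+O\big(r\log(1/\gamma)+\log d\big).$$
For the lower bounds, note that $\mathcal C(d,K,\gamma,1)\subseteq\mathcal C(d,K,\gamma,\lambda)$. We apply Theorem 3 with $n=\lfloor(d-3)/r\rfloor-1$. If $d\ge5r$, then $n\ge1$ and $d/(6r)\le n\le d/r$. Since $\alpha\ge(\log\kappa)/n$,
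$$\log(1+\alpha P)^n\ge\ell(P):=n\log\Big(1+\frac{P\log\kappa}n\Big).$$

*Statement 1.* The upper bounds follow from $\Psi\le(r/\gamma)\log\mu$. For the lower bounds, fix $\delta$. For both values of $P$ we have $P\to\infty$ and $P/n\to0$. Hence $\log\Lambda\ge(1-o(1))P\log\kappa$, and Theorem 3 gives
$$\log N\ge(2-o(1))\,rP\log\kappa .$$
Here $P=1/\gamma$ for the settling problem and $P=(2-o(1))/\gamma$ for the sign problem. Letting $\delta\to0$ sends $\kappa$ to $\mu$.

*Statement 2.* Put $x=r/(\gamma d)$ and $\Phi=d\log(1+x)$. If $x\le1$, the choice $p=1/\gamma$ gives $\Psi\le dx\log\mu=O(\Phi)$. If $x>1$, the choice $p=d/r$ gives $\Psi\le d\log\mu+d\log x=O(\Phi)$. Also,
$$\Phi\ge\log(1+1/\gamma),\qquad \Phi\ge\tfrac12\min(d,r/\gamma)\ge\tfrac12\log d .$$
So $\log N_{\rm settle}=O(\Phi)$.

For the lower bound take $\delta=1/2$ and $\ell=\ell(1/\gamma)$. Bernoulli's inequality gives $e^\ell\ge1+(\log\kappa)/\gamma$. For small $\gamma$ it follows that $\Lambda\ge e^\ell/(4\kappa)$, that $\Lambda\ge1/c$, and that $\gamma\Lambda$ is bounded below by a positive constant. Theorem 3 then shows that $N_{\rm settle}$ is at least a constant times $\Lambda^r$. Hence $\log N_{\rm settle}\ge r\ell/4$ for small $\gamma$. Finally,
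$$r\ell\ge\frac d6\log(1+x\log\kappa)\ge\frac{\min(1,\log\kappa)}6\,\Phi .\qquad\square$$
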